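# Student-Teacher Learning to Zero Loss: The Sharp Gap Is δ log(1/δ)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong, Mao, Lin and Chan showed that a two-layer linear student, initialized at scale $\delta$ and trained on noisy inputs to match a teacher's clean features, ends within $O(\delta)$ of a student trained without the teacher. Their theorem assumes that both gradient flows reach global minimizers and that the weights remain bounded. We determine what happens without these assumptions. If the width exceeds the rank of the teacher's features by at least the output dimension, both flows converge globally with probability tending to one, and the gap is $O(\delta\log(1/\delta))$. On an open set of problems the logarithm is necessary. For scalar outputs the width condition is also exact: with one neuron fewer, the gap can be infinite. We also give two conditions, checkable before training, that restore the rate $O(\delta)$ at every depth.

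## 1. Introduction

### 1.1 What is left of the teacher at the end of training?

In feature-based student-teacher learning [1, 2], a student fits the labels while its hidden features are pulled toward those of a trained teacher. In [1] the teacher sees clean inputs and the student sees noisy ones. Theorem 1 of that paper says that, for two-layer linear networks, this student and a *base* student trained on labels alone end within $C\delta$ of each other, where $\delta$ bounds the initial weights.

That theorem is conditional. It assumes that the base student starts balanced, that both flows converge to global minimizers, and that the student-teacher weights stay below a bound $M$. Its constant $C$ grows linearly with $M$, so $M$ must also be independent of $\delta$. We therefore ask: *Does training converge? How large do the weights become? What is the true gap?*

> - With enough **spare neurons**, training converges and the gap is $O(\delta\log(1/\delta))$.
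> - The **logarithm is necessary**, and without a spare neuron the student can **diverge**.
> - Heavy feature weights, or an initial margin, give $O(\delta)$ at **every depth**.

### 1.2 Related works

The closest work is [1], and we know of no later improvement of its theorem. Phuong and Lampert [3] analyze distillation of outputs, rather than hidden features, in linear networks.

Much more is known about the base loss. Bah et al. [4] prove boundedness at all depths, and almost-everywhere global convergence for two layers. We use their results for the base student. Min et al. [5] and Zhang and Peyré [6] obtain exponential rates, and [5, 7] relate the limit to the minimum-norm solution. These analyses rest on conservation of the imbalance $W_{h+1}^TW_{h+1}-W_hW_h^T$ [8]. A feature loss destroys this conservation law, and Theorem 2 shows that boundedness and almost-everywhere convergence then fail.

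Three ideas in our proofs have earlier sources. First, our margin adapts the imbalance conditions of [5, 7]. Second, obtaining expansion from a monotone indefinite quadratic form is a classical device in dynamics [9]. Third, the two-layer loss is a total least squares objective [10], and we use the residual obtained by optimizing out the first layer, as in variable projection [11]. Divergence behind a barrier is known for flows on the reduced total least squares cost [12]. We show that joint training of both layers can cross such a barrier from zero initialization, and we quantify the escape.

### 1.3 Scope and limitations

We study linear students under gradient flow and report no experiments. Assumption 1 excludes teachers too narrow to fit the clean data, which [1] allows. Two cases remain open: vector outputs with fewer than $d_y$ spare neurons, and depth three or more with arbitrary feature weights and all layers small.

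## 2. Background

Let $X_\epsilon\in\mathbb R^{d_x\times N}$ be the nonzero matrix of noisy inputs, and let $Y\in\mathbb R^{d_y\times N}$ hold the labels. The student has layers $W_h\in\mathbb R^{d_h\times d_{h-1}}$, with $d_0=d_x$ and $d_L=d_y$. Write $W_{j:h}=W_j\cdots W_h$. Matrix norms are Frobenius norms unless marked otherwise.

For $h<L$, let $T_h\in\mathbb R^{d_h\times N}$ be the teacher's features on the clean inputs, and put $T_L=Y$.

> **Assumption 1.** There are matrices $\widetilde W_h$ with $T_h=\widetilde W_hT_{h-1}$ for $2\le h\le L$.

This is assumed throughout. It holds for a linear teacher that fits the clean data, and for a two-layer teacher with any hidden activation that does so. It also holds for any teacher whose hidden feature matrices have rank $N$.

The student-teacher loss is
$$
\frac12\sum_{h=1}^L\lambda_h\|W_{h:1}X_\epsilon-T_h\|^2,\qquad \lambda_h>0,\quad\lambda_L=1. \tag{1}
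$$
The base loss keeps only the term $h=L$. We run gradient flow on both losses from the same weights, although the proofs treat the two flows separately. Define
$$
W^*=YX_\epsilon^+,\qquad \operatorname{gap}=\limsup_{t\to\infty}\|W^{\rm st}_{L:1}(t)-W^{\rm base}_{L:1}(t)\|.
$$

Initial weights always lie in $\mathcal B=\{\|W_h\|\le1\text{ for all }h\}$. Constants $C,c>0$ depend only on the data, the teacher, the dimensions and the $\lambda_h$. For $L=2$ we write $m=d_1$, $T=T_1$, $\lambda=\lambda_1$ and $r=\operatorname{rank}T\le N$. We call $m-r$ the number of *spare neurons*.

Weights have **margin** $\mu\in(0,1]$ if, for each $h<L$, there is $S_h\in\mathbb R^{d_h\times d_{h+1}}$ with orthonormal columns such that
$$
S_h^TT_h=0,\qquad D_h:=S_h^T(W_{h+1}^TW_{h+1}-W_hW_h^T)S_h\succeq\mu I.
$$

## 3. Message I: Spare neurons make training converge

> **Message I.** With $d_y$ spare neurons, no assumption on the trajectory is needed.

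**Theorem 1.** *Let $L=2$ and $m\ge r+d_y$, with $N$ and $\lambda>0$ arbitrary.*

*(a) For almost every $\bar\theta\in\mathcal B$ there is $\delta_0>0$ such that, for $0<\delta<\delta_0$, the student-teacher flow from $\delta\bar\theta$ converges to a global minimizer. Moreover, $\sup_t\|W_2^{\rm st}(t)\|\le C\log(1/\delta)$, and the excess training loss at time $t$ is at most $C\log^3(1/\delta)/t$.*

*(b) If $\bar\theta$ is random with a density on $\mathcal B$, then with probability tending to one as $\delta\to0$, both flows from $\delta\bar\theta$ converge to global minimizers and*
$$\operatorname{gap}\le C\delta\log(1/\delta).$$

*(c) From every initialization with margin $\mu$, both flows converge to global minimizers and $\operatorname{gap}\le C\|W_1(0)\|\log(e/\mu)$.*

The proof is in Section B of the supplement.

**Reading the theorem.** Width $N+d_y$ always suffices. Balancedness, convergence, boundedness and the condition $N<d_x$ are no longer hypotheses. If $X_\epsilon$ has rank $d_x$, the gap in (b) and (c) is zero by (5) below, so training actually reaches the common minimizer described in Theorem 2 of [1].

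The logarithm comes from a race. A persistent residual makes the weights grow at most additively, while it makes the spare neurons grow multiplicatively. Starting at size $\delta$, the spare neurons catch up by the time the weights have size of order $\log(1/\delta)$.

## 4. Message II: The logarithm and the spare neuron are needed

> **Message II.** The rate in Theorem 1 is optimal. For scalar outputs, so is the width.

An *instance* consists of clean inputs, noise vectors and a two-layer linear teacher whose clean outputs are the labels.

**Theorem 2.** *Let $L=2$, $d_y=1$, $\lambda>0$, $2\le N<d_x$ and $m\ge N$. There is a nonempty open set of instances, all with $r=N$, on each of which the following holds for the flows from $\delta\bar\theta$ when $\delta$ is small enough.*

*(a) If $m=r$, then $\|W_2^{\rm st}(t)\|\to\infty$ for every $\bar\theta\in\mathcal B$, and $\operatorname{gap}=\infty$ for almost every $\bar\theta$.*

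*(b) If $m>r$, then $\|W_2^{\rm st}(\infty)\|\ge c\log(1/\delta)$ whenever the flow converges to a global minimizer. If $\bar\theta$ has a density, then for each $p<1$ there is $c_p>0$ such that, for all small $\delta$,*
$$\mathbb P\big(\operatorname{gap}\ge c_p\,\delta\log(1/\delta)\big)\ge p.$$

The proof is in Section C.

**Reading the theorem.** Part (a) shows that the convergence assumption of [1] can fail for every small initialization, even with a perfect teacher. Part (b) shows that, when convergence does hold, the bound $M$ of [1] need not be uniform in $\delta$. In general, the conclusion $\operatorname{gap}\le C\delta$ is then false.

## 5. Message III: Two choices remove the logarithm at every depth

> **Message III.** Weight the early features heavily, or start with a fixed margin and shrink only the first layer.

**Theorem 3.** *Let $L\ge2$ and $\|W_1(0)\|\le\delta$.*

*(a) There is $\Lambda$, depending only on $L$, the data and the teacher, with the following property. If $\lambda_h\ge\Lambda\lambda_{h+1}$ for all $h<L$, then for any widths and every initialization in $\mathcal B$, the student-teacher flow converges to a global minimizer and $\|W_{L:1}^{\rm st}(\infty)-W^*\|\le C\delta$. If the base flow reaches a global minimizer, then $\operatorname{gap}\le C\delta$.*

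*(b) For arbitrary $\lambda_h>0$ and every initialization with margin $\mu$, both flows converge to global minimizers and $\operatorname{gap}\le C_\mu\delta$.*

The proof is in Section D. If $d_h\ge\operatorname{rank}T_h+d_{h+1}$ for all $h<L$, generic layers have a margin once each is scaled to be sufficiently smaller than the next. Shrinking $W_1$ further preserves that margin.

## 6. Conclusion

For wide two-layer linear students, the teacher's influence at convergence vanishes with the initialization scale, as [1] predicted. The worst-case rate is exactly $\delta\log(1/\delta)$. A narrow student can instead be driven to infinity by the feature loss. It would be interesting to know whether a polylogarithmic factor suffices at greater depth for arbitrary feature weights.

# Supplementary Materials

## A. Notations and Conventions

**Reduction.** Take a compact SVD $X_\epsilon=O\Sigma V^T$, with $\Sigma\in\mathbb R^{n\times n}$ invertible. The component $W_1(I-OO^T)$ never moves and does not affect the other weights. As in [5], we replace $W_1,X_\epsilon,T_h$ by $W_1O,\Sigma,T_hV$ and keep the names $W_1,T_h,Y$. This changes each loss by a constant and preserves Assumption 1 and margins. It maps $\mathcal B$ into $\mathcal B$ and does not increase $r$.

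Put $H_0=T_0=\Sigma$, $\widetilde W_1=T_1\Sigma^{-1}$, and
$$
H_h=W_hH_{h-1},\quad E_h=H_h-T_h,\quad \Delta_h=W_h-\widetilde W_h,\quad \phi=\Big(1+\sum_{h\ge2}\|\Delta_h\|^2\Big)^{1/2}.
$$
The reduced loss $F=\frac12\sum_{h\ge1}\lambda_h\|E_h\|^2$ has minimum zero. Its flow is
$$
\dot W_h=-G_hH_{h-1}^T,\qquad G_L=E_L,\qquad G_h=\lambda_hE_h+W_{h+1}^TG_{h+1}. \tag{2}
$$
The base flow is the case $\lambda_h=0$ for $h<L$. Since $\dot F=-\sum\|\dot W_h\|^2$, the weights move by at most $\sqrt{tF(0)}$ in time $t$. Solutions are therefore global, and
$$
F\le C,\qquad \int_0^\infty\Big(\|G_1\|^2+\sum_h\|\dot W_h\|^2\Big)\le C. \tag{3}
$$
From $\Delta_hH_{h-1}=E_h-\widetilde W_hE_{h-1}$ we get
$$
\tfrac12\tfrac d{dt}\|\Delta_h\|^2=-\langle G_h,E_h-\widetilde W_hE_{h-1}\rangle. \tag{4}
$$

**Cited results.** We use two.

- A bounded gradient trajectory of a real analytic function converges to a critical point (Łojasiewicz; see [4, Theorem 4]).
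- For $L=2$ and an input matrix of full row rank, the base flow converges to a global minimizer from almost every initialization [4, Theorem 39].

By the first, *a bounded trajectory with $\int_0^\infty F<\infty$ converges to a global minimizer.* At a global minimizer $E_L=0$, so in the original coordinates the limit of either flow satisfies
$$
W_{L:1}(\infty)=W^*+W_{L:2}(\infty)\,W_1(0)(I-OO^T). \tag{5}
$$

**Spare neurons for $L=2$.** Let $K=\Sigma^2$ and $B=-\Sigma E_2^T$. If $T^Tv=0$, then $u=W_1^Tv$ and $\omega=W_2v$ satisfy
$$
\dot u=-\lambda Ku+B\omega,\qquad \dot\omega=B^Tu. \tag{6}
$$
Along (6), the form $q(u,\omega)=|\omega|^2-|u|^2$ obeys $\dot q=2\lambda u^TKu\ge0$.

## B. Proof of Theorem 1

Suppose the weights have margin $\mu$ at a time $t_0$. Lemmas 1 and 5 below, together with (3), give
$$\phi(t)\le\phi(t_0)+C+C\log(\phi(t)/\mu),\qquad t\ge t_0.$$
Since $C\log\phi\le\phi/2+C'$,
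$$\sup_{t\ge t_0}\phi\le\ell:=2\phi(t_0)+C\log(e/\mu).$$
The same lemmas then give $\int_{t_0}^\infty F\le C\ell^3$. The loss bounds $W_1$, so the flow converges to a global minimizer. By (5), its limit is within $C\ell\|W_1(0)\|$ of $W^*$.

For (c), take $t_0=0$ and apply Lemma 7 to the base flow.

For (a), Lemma 2 supplies $\mu=\mu_0\delta^2$ at a time $t_0$, with $\mu_0$ and $t_0$ independent of $\delta$. Also $\phi\le C(1+\sqrt{t_0})$ on $[0,t_0]$. For small $\delta$ we therefore have $\sup_t\phi\le C\log(1/\delta)$ and $tF(t)\le\int_0^\infty F\le C\log^3(1/\delta)$.

Part (b) follows from (a), the second cited result and Lemma 7. ∎

### B.1 Main Lemmas

**Lemma 1 (The residual feeds the spare neurons).** *If $L=2$ and the weights have margin $\mu$ at time $t_0$, then $\int_{t_0}^t\|E_2\|^2\le C+C\log(\phi(t)/\mu)$.*

*Proof.* Write $W=W_2$, $P=W_1^TS_1$ and $Q=WS_1$. By Lemma 6, $Q^TQ-P^TP\succeq\mu I$ after $t_0$. Hence $\Gamma=PQ^{-1}$ has operator norm at most one. Since $H_1^TS_1Q^{-1}=\Sigma\Gamma$, that lemma also gives
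$$\int_{t_0}^t\|\Gamma\|^2\le C+C\log(\phi(t)/\mu). \tag{7}$$
By (6),
$$\dot\Gamma=B-\lambda K\Gamma-\Gamma B^T\Gamma. \tag{8}$$

We next approximate $B$ by a slowly varying matrix, with constants that do not depend on $\|W\|$. Let $J=(\lambda I+WW^T)^{-1}$. The matrices $J$, $JW$ and $W^TJW$ have operator norms at most $1/\lambda$, $1/(2\sqrt\lambda)$ and $1$. From $G_1=\lambda E_1+W^TE_2$ and $WE_1=E_2-(WT-Y)$,
$$E_2=E_*+JWG_1,\qquad E_*:=\lambda J(WT-Y).$$
Both $E_*$ and $W^TE_*$ are bounded by $C$, and
$$\dot E_*=-J\dot W(W^TE_*)-(JW)\dot W^TE_*+\lambda J\dot WT.$$
Thus $B_*=-\Sigma E_*^T$ satisfies
$$\|B_*\|\le C,\qquad\|\dot B_*\|\le C\|\dot W\|,\qquad\|B-B_*\|\le C\|G_1\|.$$

By (3), $\|B\|\le C$, so $\|\Gamma B^T\Gamma\|\le C\|\Gamma\|$. Pairing (8) with $B_*$ gives
$$
\begin{aligned}
\tfrac d{dt}\langle B_*,\Gamma\rangle
&\ge\|B_*\|^2-C\|B_*\|(\|G_1\|+\|\Gamma\|)-C\|\dot W\|\|\Gamma\|\\
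&\ge\tfrac12\|B_*\|^2-C(\|\Gamma\|^2+\|G_1\|^2+\|\dot W\|^2).
\end{aligned}
$$
The pairing itself is bounded by $C$. Integrate, apply (3) and (7), and use $\|E_2\|\le C(\|B_*\|+\|G_1\|)$. ∎

**Lemma 2 (A margin appears).** *Let $L=2$ and $m\ge r+d_y$. For almost every $\bar\theta$ there are $t_0,\mu_0>0$ such that the flow from $\delta\bar\theta$ has margin $\mu_0\delta^2$ at time $t_0$, for all small $\delta$.*

*Proof.* Let $\Phi_\delta(t)$ be the fundamental matrix of (6) along the trajectory from $\delta\bar\theta$. Then $\Phi_0$ does not depend on $\bar\theta$, and $\Phi_\delta(t)\to\Phi_0(t)$ for each fixed $t$. Consider the subspace
$$\mathcal S=\Big\{z\in\mathbb R^{n+d_y}:\int_0^\infty|\Phi_0(t)z|^2dt<\infty\Big\}.$$

If $q(z)>0$, then $|\Phi_0(t)z|^2\ge q(z)$ for all $t$, so $z\notin\mathcal S$. Hence $\dim\mathcal S\le n$. On the other hand, suppose $q(\Phi_0(t)z)\le0$ for all $t$. Then $2\lambda\int u^TKu\le-q(z)$ and $|\omega|\le|u|$, so $z\in\mathcal S$.

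Fix $S_1$ with $d_y$ orthonormal columns in $\ker T^T$, and put $Z=\binom{\bar W_1^TS_1}{\bar W_2S_1}$. The map $\bar\theta\mapsto Z$ is linear and onto. Since $\mathcal S$ has codimension at least $d_y$, for almost every $\bar\theta$ we have $Zx\notin\mathcal S$ for all $x\ne0$.

The open sets $\{x:q(\Phi_0(t)Zx)>0\}$ thus increase with $t$ and cover the unit sphere. By compactness, there are $t_0,\mu_0>0$ with $q(\Phi_0(t_0)Zx)\ge2\mu_0|x|^2$ for all $x$. For small $\delta$,
$$x^TD_1(t_0)x=\delta^2q(\Phi_\delta(t_0)Zx)\ge\mu_0\delta^2|x|^2.\qquad∎$$

## C. Proof of Theorem 2

If $\theta(t)$ solves the problem $(T,Y,1)$, then $\sqrt\lambda\,\theta(\lambda t)$ solves $(\sqrt\lambda T,\lambda Y,\lambda)$. So we take $\lambda=1$.

Assume $\operatorname{rank}X_\epsilon=\operatorname{rank}T=N$, and write $w=W_2^T$, $y=Y^T$, $\rho=E_2^T$. Let $\tilde w$ be the unique vector in $\operatorname{col}T$ with $T^T\tilde w=y$, and use $\widetilde W_2=\tilde w^T$ in Assumption 1. Let $w_\perp$ be the component of $w$ in $\ker T^T$. Define
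$$s^2=\lambda_{\min}(T^TT+yy^T),\qquad \psi=1+w\cdot\tilde w.$$

Call the instance **trapping** if the flow from zero satisfies $F<s^2/2$ and $\psi<0$ at some time. Here $V$ is orthogonal, so the reduction leaves $F$, $s$ and $\tilde w$ unchanged. By continuous dependence, trapping instances form an open set. Lemma 4 shows that this set is nonempty, and Lemma 3 gives both claims about $\|W_2^{\rm st}\|$.

It remains to pass to the gap. In the original coordinates, choose a unit vector $x_0\perp\operatorname{col}X_\epsilon$ and put $\xi=\bar W_1x_0$. Then
$$W_{2:1}^{\rm st}(t)x_0=\delta\,w(t)\cdot\xi,$$
and $w(t)$ does not depend on $\xi$. The same quantity for the base flow is $O(\delta)$, by Lemma 7.

In case (a), $w/|w|$ converges along some sequence of times, and almost every $\xi$ is not orthogonal to the limit. Fubini's theorem gives the claim.

In case (b), the flow converges with probability tending to one, by Theorem 1. By Fubini's theorem, the convergent $\bar\theta$ with $|w(\infty)\cdot\xi|\le\eta|w(\infty)|$ have Lebesgue measure at most $C\eta$, uniformly in $\delta$. By absolute continuity, their probability is below $(1-p)/2$ for a small fixed $\eta$. ∎

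### C.1 Main Lemmas

**Lemma 3 (The cost of a trap).** *Take a trapping instance, $\delta$ small and any $\bar\theta\in\mathcal B$. If $m=N$, then $|w(t)|\to\infty$. If $m>N$ and the flow converges to a global minimizer, then $|w(\infty)|\ge c\log(1/\delta)$.*

*Proof.* We proceed in four steps.

**1. A barrier.** Since $T^Tw-y=\rho-E_1^Tw$, Cauchy–Schwarz gives $|T^Tw-y|^2\le2F(1+|w|^2)$. The map $(v,x)\mapsto T^Tv+xy$ on $\operatorname{col}T\times\mathbb R$ has kernel spanned by $(\tilde w,-1)$, and its nonzero singular values are at least $s$. Applying it to $(w-w_\perp,-1)$ yields
$$\psi^2\ge\frac{\psi^2}{1+|\tilde w|^2}\ge\Big(1-\frac{2F}{s^2}\Big)(1+|w|^2)-|w_\perp|^2. \tag{9}$$
Also, $E_1=G_1-w\rho^T$ turns (4) into
$$\phi\dot\phi=-\psi|\rho|^2+\tilde w^TG_1\rho. \tag{10}$$

**2. Divergence when $w_\perp\equiv0$.** Suppose $w_\perp\equiv0$, and that $F<s^2/2$ and $\psi<0$ at some time. By (9), $\psi$ then stays negative and bounded away from zero.

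Any accumulation point of the trajectory is critical. At such a point $G_1=0$, and (10) forces $\rho=0$. Then $E_1=0$, so $T^Tw=y$ and $\psi=1+|\tilde w|^2>0$, a contradiction. Since $W_1$ is bounded, $|w|\to\infty$.

By continuous dependence, this proves the case $m=N$. It also applies to the flow from zero for any $m$, where $w_\perp\equiv0$ by (6).

**3. Growth before the escape.** Let $g$ bound $\int_0^\infty\|G_1\|^2$ uniformly on $\mathcal B$. Let $t_e\le\infty$ be the first time at which $|w_\perp|^2=g+1$. Fix $\eta>0$ such that eventually $1-2F/s^2>\eta$ along the flow from zero.

By (9), there are $\phi_0,c_1>0$ such that $|\psi|\ge c_1\phi$ whenever
$$\phi\ge\phi_0,\qquad|w_\perp|^2\le g+1,\qquad1-2F/s^2\ge\eta.$$
If in addition $\psi<0$, then (10) gives
$$\dot\phi\ge\tfrac{c_1}2|\rho|^2-C_1\|G_1\|^2. \tag{11}$$

By Step 2 and continuous dependence, there is a fixed $t_*$ such that, for all small $\delta$, we have $t_*<t_e$ and, at time $t_*$,
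$$\psi<0,\qquad1-2F/s^2>\eta,\qquad\phi>\phi_0+C_1g.$$
Continuity and (11) keep $\phi>\phi_0$ and $\psi<0$ until $t_e$. Every global minimizer has $\psi>0$, so $t_e<\infty$, and
$$\phi(t_e)\ge\tfrac{c_1}2\int_{t_*}^{t_e}|\rho|^2.$$

Apply (6) to the unit vector $v$ along $w_\perp(t_e)$. It gives
$$\tfrac d{dt}(|u|^2+\omega^2)=-2|\Sigma u|^2-4\omega\,\rho\cdot\Sigma u\le2|\rho|^2\omega^2.$$
Hence $1\le2\delta^2\exp(2\int_0^{t_e}|\rho|^2)$. Since $\int_0^{t_*}|\rho|^2\le C$, we obtain $\phi(t_e)\ge c\log(1/\delta)-C$.

**4. The growth is not undone.** By (2), $\dot w_\perp=|\rho|^2w_\perp-(G_1\rho)_\perp$. Therefore
$$\tfrac d{dt}|w_\perp|^2\ge|\rho|^2|w_\perp|^2-\|G_1\|^2.$$
As $|w_\perp(t_e)|^2=g+1$, this gives $|w_\perp(t)|^2\ge\exp\int_{t_e}^t|\rho|^2$. So $\int_{t_e}^\infty|\rho|^2\le2\log|w(\infty)|$. Lemma 5 now gives
$$\phi(t_e)\le\phi(\infty)+C+C\log|w(\infty)|\le C(1+|w(\infty)|).$$
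Together with Step 3, this finishes the proof. ∎

**Lemma 4 (Traps exist).** *Trapping instances exist whenever $2\le N<d_x$ and $m\ge N$.*

*Proof.* Any triple $(\Sigma,T,y)$ with $\operatorname{rank}T=N$ comes from an instance. Take $X_\epsilon=\binom\Sigma0$, any clean input matrix $X$ of rank $N$, and the teacher $(TX^+,\tilde w^T)$.

First let $N=m=2$. Put $K=\operatorname{diag}(1,2)$, $\nu=(1,-1)$ and $\tau=(1,1)$. Let $T$ have rows $A\nu$ and $\gamma\tau$, and let $y=(M+1)\nu-\tau$. Then
$$\tilde w=\big((M+1)/A,\,-1/\gamma\big).$$
We will choose $M$ large, then $A$ large, then $\gamma>0$ small. The aim is to make the second output weight commit to the wrong sign.

Write the rows of $H_1$ as $Aa$ and $b$, and write $w=(\alpha/A,\beta)$. Then $\rho=\alpha a+\beta b-y$, and the flow from zero is
$$
\begin{aligned}
\dot a&=K(\nu-a)-A^{-2}\alpha K\rho,&\dot\alpha&=-A^2\rho\cdot a,\\
\dot b&=K(\gamma\tau-b-\beta\rho),&\dot\beta&=-\rho\cdot b.
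\end{aligned}
$$
The weights $z=(\Sigma^{-1}b,\beta)$ of the second neuron satisfy
$$
\dot z=\mathcal A(\rho)z+\gamma\binom{\Sigma\tau}0,\qquad
\mathcal A(\rho)=\begin{pmatrix}-K&-\Sigma\rho\\-(\Sigma\rho)^T&0\end{pmatrix}, \tag{12}
$$
$$\tfrac d{dt}q(z)=2|b|^2-2\gamma\,\tau\cdot b\ge|b|^2-2\gamma^2. \tag{13}$$

Define $a_0(t)=(I-e^{-tK})\nu$. Let $\rho_0(t)$ be the projection of $-y$ onto $a_0(t)^\perp$:
$$\rho_0(t)=\frac{2-Me^{-t}}{1+(1+e^{-t})^2}\,(1+e^{-t},\,1).$$
For $M\ge1$ we have $|\rho_0(t)-\tau|\le CMe^{-t}$. In this proof $C,c$ are absolute, and $C_M$ depends only on $M$.

**1. Behavior near $\rho=\tau$.** The matrix $\mathcal A(\tau)$ is invertible, since the Schur complement of $-K$ is $|\tau|^2$. Also, no nonzero solution of $\dot z=\mathcal A(\tau)z$ has $b\equiv0$ on $[0,1]$.

Dividing (12) by $|z(t)|$ and using Gronwall's inequality, we obtain absolute constants $c_0,\kappa_0\in(0,1)$ with the following properties whenever $|z(t)|\ge\gamma/\kappa_0$:

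- If $|\rho(t)-\tau|\le\kappa_0$, then $|\dot z(t)|\ge c_0|z(t)|$.
- If $|\rho-\tau|\le\kappa_0$ on $[t,t+1]$, then $\int_t^{t+1}|b|^2\ge c_0|z(t)|^2$.

Shrink $\kappa_0$ so that $c_0\ge4\kappa_0^2$, and put $\kappa^2=\min(\kappa_0/4,\,c_0/16)$.

**2. Choice of $M$.** Let $\zeta$ solve (12) from zero with $\rho=\rho_0$ and $\gamma=1$. In this step $b,\beta$ refer to $\zeta$.

For $M\ge12$, both entries of $-\rho_0$ are at least $cM$ on $[0,1]$. There the system has nonnegative off-diagonal coefficients and forcing, so $b,\beta\ge0$. Successive integration gives
$$b_1\ge t/2,\qquad\beta\ge cMt^2,\qquad b_1\ge cM^2t^3.$$
By (13), $q(\zeta(t))\ge cM^4-2t$ for $t\ge1$.

Take $t_1=\log M+C$ so that $|\rho_0-\tau|\le\kappa_0/2$ for $t\ge t_1$. Fix $M$ so large that $q(\zeta)\ge\kappa_0^{-2}+3$ on $[1,t_1]$. Then $\beta$ cannot vanish on this interval, so $\beta(t_1)>0$.

**3. The first neuron for large $A$.** Return to the true flow, and let $t_2\le\infty$ be the first time at which $|z|=\kappa$. Before $t_2$, the vector $f=y-\beta b$ is bounded by $C_M$, and
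$$\alpha(t)=A^2\int_0^t f(x)\cdot a(x)\,\exp\Big(-A^2\int_x^t|a|^2\Big)dx.$$

Let $\hat t=\min(t,1)$, so that $\hat t/2\le|a_0|\le3\hat t$. The bound $|a-a_0|\le\hat t/4$ holds initially. As long as it holds, $|a(x)|\le4\hat t$ for $x\le t$, and $\int_x^t|a|^2\ge\hat t^{\,2}(t-x)/48$. Consequently
$$|\alpha|\le C_M\min(A^2t^2,1/\hat t)\le C_MA^{2/3},\qquad|\rho|\le C_M.$$
The equation for $a$ then gives
$$|a-a_0|\le C_MA^{-4/3}\hat t. \tag{14}$$
For large $A$ this improves the assumed bound. All these estimates therefore hold until $t_2$, uniformly in $\gamma\le1$.

Fix $t'>0$. On $[t'/2,t_2]$, the function $\alpha_*=f\cdot a/|a|^2$ and its derivative are bounded uniformly in $A$ and $\gamma$. Since $\dot\alpha=-A^2|a|^2(\alpha-\alpha_*)$, we get $\alpha-\alpha_*\to0$ uniformly on $[t',t_2]$ as $A\to\infty$. The vector $\alpha_*a-f$ is the projection of $-f$ onto $a^\perp$, and $|\beta b|\le|z|^2$. Hence
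$$|\rho-\rho_0|\le|z|^2+o(1)\quad\text{uniformly on }[t',t_2]. \tag{15}$$

**4. The sign is locked in.** From now on, $o(1)$ refers to $\gamma\to0$ followed by $A\to\infty$. By (12), $|z(t)|\le C\gamma e^{C_Mt}$ before $t_2$. So the first time $t_3$ at which $|z|=\kappa^2$ tends to infinity as $\gamma\to0$.

By (15) and bounded convergence, $\rho\to\rho_0$ in $L^1[0,t_1]$. Hence $z/\gamma\to\zeta$ on $[0,t_1]$, and we may assume
$$\beta(t_1)>0,\qquad q(z(t_1))\ge(\kappa_0^{-2}+2)\gamma^2,\qquad|\rho-\tau|\le\kappa_0\text{ on }[t_1,t_2].$$

By (13) and Step 1, $q$ gains at least $2\gamma^2$ over any unit interval in $[t_1,t_2]$ that starts with $q\ge\kappa_0^{-2}\gamma^2$. It loses at most $2\gamma^2$ over any shorter interval. By induction, $q\ge\kappa_0^{-2}\gamma^2$ on all of $[t_1,t_2]$. Also $t_2<\infty$, because $q\le\kappa^2$ there.

It follows that $\beta(t_2)\ge\gamma/\kappa_0\ge2\gamma$, and
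$$\psi(t_2)=1+\frac{\alpha(M+1)}{A^2}-\frac\beta\gamma\le-1+o(1).$$

**5. The loss falls below the barrier.** We have
$$F=\tfrac12A^2|a-\nu|^2+\tfrac12|b-\gamma\tau|^2+\tfrac12|\rho|^2.$$
At time $t_3$, (14) gives $A|a-\nu|\le C_MA^{-1/3}+2Ae^{-t_3}=o(1)$. Also $|b|^2\le2\kappa^4$, and (15) gives $|\rho|\le\sqrt2+\kappa^4+o(1)$. Thus $F(t_3)\le1+3\kappa^4+o(1)$.

On $[t_3,t_2]$, Step 1 gives $\dot F\le-|\dot z|^2\le-c_0|z||\dot z|$. Therefore
$$F(t_2)\le1+3\kappa^4-\tfrac{c_0}2(\kappa^2-\kappa^4)+o(1)\le1-\tfrac14c_0\kappa^2+o(1).$$
Bounding the smallest eigenvalue by the determinant divided by the trace,
$$s^2\ge\lambda_{\min}(A^2\nu\nu^T+yy^T)\ge\frac{4A^2}{2A^2+|y|^2}=2-o(1).$$
So $F(t_2)<s^2/2$ and $\psi(t_2)<0$ for suitable $A$ and $\gamma$.

**6. Larger dimensions.** For $N>2$, use $\operatorname{diag}(\Sigma,I)$, $\operatorname{diag}(T,sI)$ and $(y,0)$. The flow from zero is block diagonal, and its new output weights stay at zero. Both $s$ and $\psi$ are unchanged, and the additional loss tends to zero. By (9), the original block keeps $\psi<0$ after $t_2$, so the enlarged instance is trapping. For $m>N$, append zero rows to $T$. ∎

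## D. Proof of Theorem 3

**(a)** Put
$$R=1+\max_h\|\widetilde W_h\|,\qquad\bar R=R(1+\sqrt L),\qquad\Lambda=6L(R^2+L\bar R^{2L}).$$
Write $G_h=\lambda_h(E_h+N_h)$, where $N_h=\sum_{j>h}(\lambda_j/\lambda_h)W_{j:h+1}^TE_j$. As long as every $\|W_h\|\le\bar R$,
$$\lambda_h\|N_h\|^2\le2L\bar R^{2L}F/\Lambda,\qquad\lambda_h\|E_{h-1}\|^2\le2F/\Lambda.$$
By (4) and Young's inequality,
$$\tfrac d{dt}\|\Delta_h\|^2\le\lambda_h\big(-\|E_h\|^2+3R^2\|E_{h-1}\|^2+3\|N_h\|^2\big).$$
Summing over $h$ gives $\frac d{dt}\sum_h\|\Delta_h\|^2\le-F$.

The sum starts at or below $LR^2$. Hence $\|W_h\|\le R-1+R\sqrt L<\bar R$ for all time, and $\int_0^\infty F\le LR^2$. The claims follow from (5) and Lemma 7.

**(b)** Let $Q_h=W_{h+1}S_h$. Multiplying the recursion in (2) by $S_h^T$ gives
$$G_{h+1}=Q_h^{-T}S_h^TG_h-\lambda_h(H_h^TS_hQ_h^{-1})^T.$$
Starting from (3), induction on $h$ with Lemma 6 yields
$$\sum_h\int_0^t\|G_h\|^2\le C_\mu(1+\log\phi(t)).$$
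Lemma 5 then gives $\phi\le C_\mu(1+\log\phi)$. So $\phi\le C_\mu$ and $\int_0^\infty F<\infty$. The loss bounds $W_1$, and (5) and Lemma 7 complete the proof. ∎

## E. Auxiliary Lemmas

**Lemma 5 (Additive growth).** *Along the student-teacher flow, $F\le C\phi^2\sum_h\|G_h\|^2$ and $|\dot\phi|\le C\sum_h\|G_h\|^2$.*

*Proof.* By (2), $\|E_h\|\le C\phi\sum_j\|G_j\|$, which gives the first bound. Summing (4) over $h\ge2$ gives $|\phi\dot\phi|\le C\phi\sum_j\|G_j\|^2$. ∎

**Lemma 6 (Margins persist).** *Along either flow, a margin $\mu$ at time $t_0$ persists afterwards. The matrix $Q_h=W_{h+1}S_h$ is invertible, $\|Q_h^{-1}\|_{\rm op}\le\mu^{-1/2}$, and*
$$2\lambda_h\int_{t_0}^t\|H_h^TS_hQ_h^{-1}\|^2\le d_{h+1}\log\frac{\|W_{h+1}(t)\|^2}{\mu}.$$

*Proof.* By (2),
$$\tfrac d{dt}(W_{h+1}^TW_{h+1}-W_hW_h^T)=\lambda_h(E_hH_h^T+H_hE_h^T).$$
Since $S_h^TE_h=S_h^TH_h$, we get $\dot D_h=2\lambda_hS_h^TH_hH_h^TS_h\succeq0$. Thus $Q_h^TQ_h\succeq D_h\succeq\mu I$. Finally,
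$$\tfrac d{dt}\log\det D_h=\operatorname{tr}(D_h^{-1}\dot D_h)\ge\operatorname{tr}\big((Q_h^TQ_h)^{-1}\dot D_h\big)=2\lambda_h\|H_h^TS_hQ_h^{-1}\|^2.$$
Integrate and use $D_h\preceq\|W_{h+1}\|^2I$. ∎

**Lemma 7 (The base flow).** *The base flow is bounded uniformly over $\mathcal B$. If it converges to a global minimizer, its limit is within $C\|W_1(0)\|$ of $W^*$. It does so whenever the initialization has a margin.*

*Proof.* We follow [4, Theorem 5], keeping track of uniformity. The imbalances are conserved and have norm at most $2$, and the numbers $\|W_h\|^2$ differ by at most $1$. Repeatedly replacing $W_hW_h^T$ by $W_{h+1}^TW_{h+1}$ minus the imbalance gives
$$\big\|W_{L:1}W_{L:1}^T-(W_LW_L^T)^L\big\|\le C(1+\|W_L\|)^{2L-2}.$$
The loss bounds $W_{L:1}$. Hence $\|W_L\|^{2L}\le C(1+\|W_L\|)^{2L-2}$, which bounds every layer. The second claim follows from (5).

With a margin, Lemma 6 gives $W_{h+1}W_{h+1}^T\succeq Q_hQ_h^T\succeq\mu I$. So $\|G_1\|^2=\|W_{L:2}^TE_L\|^2\ge2\mu^{L-1}F$, and (3) gives $\int_0^\infty F<\infty$. ∎
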